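# CERTIFYING THE YOLO PIPELINE WITH UNLIMITED REFINEMENT: OPTIMAL EXCLUSION RADII AND SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector too large for formal verification can be certified by enclosing its outputs in a sampled region, verifying Non-Maximum Suppression (NMS) on that region, and removing balls around spurious counterexamples. In the existing guarantee for this method, both the error and the failure probability grow linearly with the number of removals. We give a verifier whose guarantee does not depend on that number and whose balls are provably large. Suppose $k$ unknown balls of radius $R$ cover the outputs, and let $R'=(1+\gamma)R$ with $0<\gamma<1$. Then $O((k/\gamma+\ln(1/\beta))/\alpha)$ samples give total error $\alpha$ with confidence $1-\beta$, in every dimension. A counterexample at distance $D\ge\sqrt2R'$ from the outputs is removed with radius at least $\sqrt{D^2-R'^2}-R'$. The sample size is optimal up to a constant factor. The radius is also optimal: exceeding $\sqrt{D^2-R^2}-R$ at even one distance requires a number of evaluations exponential in the dimension. Both facts follow from a characterization of the cost of refinement for every radius requirement and every number of rounds.

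## 1 INTRODUCTION

Small input perturbations can make an object detector miss an object. For networks as large as YOLO, this *object disappearance* (OD) threat is studied through Probably Approximately Correct (PAC) certificates. Z. Liu et al. (2026) obtain such a certificate for the whole pipeline, including NMS. They enclose most outputs in a box, search it for unsafe outputs, and cut a ball out of it around each spurious one.

Existing guarantees for sampled output regions are of three kinds:

1. **Per-round guarantees.** Z. Liu et al. (2026) certify error $(1+T)\alpha$ after $T$ removals. To reach total error $\alpha$ with confidence $1-\beta$, their theorem requires $\Omega(\frac T\alpha\ln\frac{T}{\alpha\beta})$ samples. Their experiments use $T=1$.

2. **Compression guarantees.** If each ball is grown until it meets a sample, $O((T+\ln\frac1\beta)/\alpha)$ samples suffice, by the methods of Tukey (1947) and Bousquet et al. (2020).

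3. **Fixed calibrated regions.** Conformal and scenario methods inflate a chosen shape, such as a box, a convex hull or a union of balls, until it has the required coverage (Vovk, 2012; Hashemi et al., 2025; Dietrich et al., 2026).

Two difficulties remain:

1. **Cost of refinement.** Guarantees of the first two kinds charge for every round.

2. **Size of the removed balls.** Those of the third kind do not, but coverage alone says nothing about how much is excluded. A rule that removes nothing is valid for all $T$.

We resolve both. Our contributions are as follows:

- We replace the error $(1+T)\alpha$ by $\alpha$, with confidence $1-\beta$, for all $T$ at once. We also prove a lower bound on every radius and a sufficient condition for the answer "Safe" (Theorem 1).

- We determine, up to absolute constants, the number of network evaluations needed for any radius requirement and any $T$ (Theorem 2). The lower bound allows adaptively chosen inputs.

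- We show that $\sqrt{D^2-R^2}-R$ is the exact threshold for unlimited refinement. The cost is dimension-free if $R$ is enlarged by any fixed factor, linear in the dimension at the threshold, and at least exponential above it (Theorem 3).

**Remark 1.** *A single property fixed in advance can be certified by testing $\lceil\ln(1/\beta)/\alpha\rceil$ samples directly, and we do not improve that classical bound. Our certificate is stronger: it holds jointly for any number of objects, thresholds and threat models, even if they are chosen after the samples are seen.*

## 2 RELATED WORK

**PAC verification.** The binomial tail for calibrating a fixed score is classical (Wilks, 1941; Vovk, 2012), and Dietrich et al. (2026) compare its conformal, scenario and holdout forms. Hashemi et al. (2025) certify segmentation networks with an inflated convex hull. Scoring each sample against its predecessors appears in Maurer (2022), for a fixed radius. It also appears in Cheng et al. (2026), for arbitrary scores, at the price of a factor two in the error. We use the same device. Because our scores decrease as samples are added, we keep the exact binomial tail.

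**Set estimation.** Unions of balls around the samples go back to Devroye & Wise (1980). Recovering a reachable set in Hausdorff distance takes exponentially many samples in the dimension (J. Liu et al., 2026). Gao et al. (2025) compete in volume with unions of $k$ balls, using on the order of $kd^2$ samples in dimension $d$. Coreset algorithms fit $k$ nearly smallest balls, in time exponential in $k$ (Bădoiu et al., 2002). Our verifier never computes the balls.

**Techniques.** The two terms of our score occur in local coordinate coding (Yu et al., 2009; Mueller et al., 2024). Proposition 2 adapts the growth argument of Bădoiu & Clarkson (2003). Theorem 2 uses the martingale argument of Aden-Ali et al. (2023), the block argument of Bousquet et al. (2020), and a lower bound in the style of Ehrenfeucht et al. (1989). Its parameter is a metric analogue of the star number (Hanneke & Yang, 2015). Theorem 3 builds on the transition of spherical codes at right angles (Rankin, 1955).

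## 3 PRELIMINARIES

### 3.1 NOTATION

Let $\mathrm F$ be a network with outputs in $\mathbb R^d$, treated as a measurable black box. We write $x\sim\mathcal C$ for a draw from an arbitrary distribution on the input set $\mathcal C$. The output set is $\mathcal K=\mathrm F(\mathcal C)$, and $\mu$ is the law of $\mathrm F(x)$. Norms are Euclidean, and $\mathcal B(y,r)$ is the open ball.

A *property* is a Borel set of acceptable outputs. For OD, an output is acceptable if NMS keeps a box of the correct class whose Intersection-over-Union with the ground truth is at least a threshold $\tau$.

For $\rho\ge0$, define
$$\phi_\rho(D)=\begin{cases}\sqrt{D^2-\rho^2}-\rho,&D\ge\sqrt2\rho,\\0,&0\le D<\sqrt2\rho.\end{cases}$$
This is nondecreasing in $D$ and nonincreasing in $\rho$. For $t\ge0$,
$$t\ge\phi_\rho(D)\iff D^2\le(t+\rho)^2+\rho^2.\tag{1}$$

### 3.2 THE EXISTING GUARANTEE

The method of Z. Liu et al. (2026) has three parts. Part 1 scales a box using $N_2$ samples. Part 2 either accepts the current region or returns a candidate counterexample $y$. Part 3 removes a ball about $y$ of radius
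$$\max\Big\{\frac{B-C(A-B)}{1+2C},\,0\Big\}.\tag{2}$$
Here $A$ and $B$ are the largest and smallest distances from $y$ to $M_2$ sampled outputs, and $C\ge0$ is estimated from $N$ groups of $M+1$ samples.

Their Theorem 2 assumes $0<\epsilon<\frac12$, $N(1-2\epsilon)^M>\frac1\alpha\ln\frac1\beta$ and $N_2\ge\frac2\alpha\ln\frac{2}{\alpha\beta}+2$. It states that a "Safe" answer within $T$ rounds gives
$$\mathbb P_{x\sim\mathcal C}(x\text{ is safe})>1-(1+T)\alpha\quad\text{with confidence}\quad1-\beta-T\big(\beta+2(1-\epsilon)^{M_2}\big).$$

## 4 VERIFICATION FRAMEWORK WITH UNLIMITED REFINEMENT

We first state what refinement should achieve. A *profile* is a nondecreasing function $\phi$ with $0\le\phi(D)\le D$. Throughout, $\mathcal F$ is a family of subsets of $\mathbb R^d$ that is closed under taking subsets.

**Definition 1** (Refinement Problem). Let $T\in\{1,2,\dots,\infty\}$. A *refiner* knows the input distribution and may evaluate $\mathrm F$ on at most $n$ inputs, chosen in any way. In each of $T$ rounds, a *solver* names a point $y_t$, depending on the earlier answers, and the refiner answers with a radius $r_t$. The refiner *succeeds* if
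$$\mu\Big(\bigcup_t\mathcal B(y_t,r_t)\Big)\le\alpha\qquad\text{and}\qquad r_t\ge\phi(\operatorname{dist}(y_t,\mathcal K))\ \text{ for all }t.$$
Let $n^*(\phi,\mathcal F,T)$ be the least $n$ for which some refiner succeeds with probability at least $1-\beta$, against every solver and on every instance with $\mathcal K\in\mathcal F$.

Algorithm 1 keeps the three-part design of Section 3.2 and replaces Parts 1 and 3. The score $s$ and the region $\mathcal Z_\infty$ are defined in Section 5.1. The starting region $\mathcal H$ is any Borel set chosen independently of the samples in line 1. It may be $\mathbb R^d$ or the box of Section 3.2.

---

**Algorithm 1** Verification with unlimited refinement

**Require:** $\mathrm F$, $\mathcal C$, $\mathcal H$; integers $n>L\ge1$.

1. Draw i.i.d. inputs $x_1,\dots,x_n\sim\mathcal C$. Put $Y_t=\mathrm F(x_t)$, $S_t=\{Y_1,\dots,Y_t\}$ and $S=S_n$. ▷ Part 1
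2. Put $a_t=s(Y_t;S_{t-1})$ if $Y_t\in\mathcal H$, and $a_t=\infty$ otherwise.
3. Let $\hat\rho$ be the $(L+1)$-th largest of $a_1,\dots,a_n$. If $\hat\rho=\infty$, stop with Unknown. Otherwise set $\mathcal Z\leftarrow\mathcal H$.
4. For each property, repeat the following as often as desired.
   - If the test accepts $\mathcal Z$, report Safe and move to the next property. Otherwise obtain a candidate $y$. ▷ Part 2
   - Set $\mathcal Z\leftarrow\mathcal Z\setminus\mathcal B\big(y,\phi_{\hat\rho}(\operatorname{dist}(y,S))\big)$. ▷ Part 3
5. For each undecided property, report Safe if the test accepts $\mathcal Z_\infty$, and Unknown otherwise.

---

## 5 VERIFICATION METHOD

We analyze the three parts in order. Proofs are in the Appendix.

### 5.1 OUTPUT APPROXIMATION (PART 1)

A point has a small score if it is close to a weighted mean of samples that are themselves not far from it.

**Definition 2** (Score). For a finite nonempty $A\subseteq\mathbb R^d$, let
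$$s(z;A)=\min_{w}\ \max\bigg\{\Big\|\sum_{p\in A}w_p\,p-z\Big\|,\ \Big(\frac12\sum_{p\in A}w_p\|p-z\|^2\Big)^{1/2}\bigg\},$$
where $w$ ranges over probability vectors on $A$. Put $s(z;\emptyset)=\infty$. When $\hat\rho<\infty$, put $\mathcal Z_\infty=\{z\in\mathcal H:s(z;S)\le\hat\rho\}$.

The squared score is the value of a convex program in $|A|$ variables. Enlarging $A$ can only decrease it.

**Proposition 1** (Probabilistic Guarantee for Part 1). *For every $\alpha\in(0,1)$,*
$$\mathbb P\big(\hat\rho<\infty\text{ and }\mu(\mathcal Z_\infty)<1-\alpha\big)\le\sum_{j=0}^L\binom nj\alpha^j(1-\alpha)^{n-j}.$$

**Proposition 2** (Size of the Calibrated Parameter). *Let $R,\gamma>0$. Suppose that, for all but $m$ indices $t$, the point $Y_t$ lies both in $\mathcal H$ and in a union of $k$ closed balls of radius $R$. If $m+k\lceil2/\gamma\rceil\le L$, then $\hat\rho\le(1+\gamma)R$.*

Proposition 2 is deterministic. It applies to all such covers at once, and the algorithm is told none of them.

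### 5.2 NMS VERIFICATION (PART 2)

We need two facts about the test in Part 2. It must be *sound*: every point of an accepted region has the property. It must also be *monotone*: it accepts every subset of an accepted region.

For OD we use the safe-set test of Z. Liu et al. (2026, Definition 2). It looks for a box index that, throughout the region, detects the object and cannot be suppressed by a poorly placed box. It is sound by their Proposition 2. It is monotone because its conditions are universally quantified over the region.

That test is encoded with mixed-integer quadratic constraints, and line 5 fits the same format. Indeed, $z\in\mathcal Z_\infty$ exactly when $z\in\mathcal H$ and some probability vector $w$ satisfies
$$\Big\|z-\sum_iw_iY_i\Big\|^2\le\hat\rho^2,\qquad\sum_iw_i\|Y_i\|^2-2\Big\langle z,\sum_iw_iY_i\Big\rangle+\|z\|^2\le2\hat\rho^2 .$$

### 5.3 REFINEMENT (PART 3)

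The score is chosen to be exactly dual to the removal rule.

**Proposition 3** (Duality). *For every finite nonempty $A\subseteq\mathbb R^d$, every $z\in\mathbb R^d$ and every $\rho\ge0$,*
$$s(z;A)\le\rho\iff\|y-z\|\ge\phi_\rho(\operatorname{dist}(y,A))\ \text{ for all }y\in\mathbb R^d.$$

Thus $\mathcal Z_\infty$ is precisely what remains of $\mathcal H$ after every possible removal. Calibrating the one number $\hat\rho$ accounts for all of them.

### 5.4 THE GUARANTEE FOR THE ENTIRE ALGORITHM

**Theorem 1** (Guarantee for the Entire Algorithm). *Let $\alpha,\beta\in(0,1)$ and*
$$n\ge\frac2\alpha\Big(L+\ln\frac1\beta\Big).$$
*Run Algorithm 1 on any sequence of properties and for any number of rounds. The properties and candidates may depend on the samples.*

*(a) **Soundness.** With probability at least $1-\beta$,*
$$\mathbb P_{x\sim\mathcal C}\big(\mathrm F(x)\text{ has every property reported Safe}\big)\ge1-\alpha.$$

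*For (b) and (c), assume the hypotheses of Proposition 2 and put $R'=(1+\gamma)R$.*

*(b) **Tightness.** The algorithm does not stop in line 3, and the radius used at each candidate $y$ is at least $\phi_{R'}(\operatorname{dist}(y,\mathcal K))$.*

*(c) **Completeness.** A property is reported Safe whenever its test accepts $\{z:\operatorname{dist}(z,\mathcal K)\le\sqrt2R'\}$.*

Part (a) assumes nothing beyond i.i.d. sampling. Every bounded output set has a cover with $k=1$.

For example, take $\alpha=\beta=0.02$, $\mathcal H=\mathbb R^d$ and $L=20$. Then 2,392 samples give a 98% guarantee with 98% confidence for any number of rounds, and (b) and (c) hold with $k=1$ and $\gamma=0.1$. The parameters of Z. Liu et al. (2026) give these two percentages for one round, using 37,000 samples, most of which build the box. With those parameters their bound is vacuous for $T\ge101$.

## 6 OPTIMALITY AND COMPARISON

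**The cost of refinement.** For finite $A$, let
$$U_\phi(A)=\bigcup_{y\in\mathbb R^d}\mathcal B\big(y,\phi(\operatorname{dist}(y,A))\big),\qquad U_\phi(\emptyset)=\mathbb R^d.$$
This open set is disjoint from $A$ and shrinks as $A$ grows.

**Definition 3** (Isolation Number). A finite set $A$ is *$\phi$-isolated* if $z\in U_\phi(A\setminus\{z\})$ for all $z\in A$. The isolation number $J(\phi,\mathcal F)$ is the supremum of the sizes of the $\phi$-isolated sets in $\mathcal F$.

Subsets of an isolated set are isolated.

**Theorem 2** (Sample Complexity of Refinement). *Let $0<\alpha\le\frac1{16}$, $0<\beta\le\frac18$ and $J=J(\phi,\mathcal F)\ge2$. Then*
$$\frac{\min\{T,J\}+\ln(1/\beta)}{66\,\alpha}\le n^*(\phi,\mathcal F,T)\le\frac{8\big(\min\{T,J\}+\ln(1/\beta)\big)}{\alpha}.$$

**The threshold.** Let $\mathcal F_{k,R}$ be the family of subsets of $\mathbb R^d$ that can be covered by $k$ closed balls of radius $R>0$.

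**Theorem 3** (Sharp Threshold for the Radius).

*(a) For every $\gamma\ge0$, with the convention $\lceil1/0\rceil=\infty$,*
$$J(\phi_{(1+\gamma)R},\mathcal F_{k,R})=k\min\{d+1,\lceil1/\gamma\rceil\}.$$

*(b) If a profile satisfies $\phi(D_0)>\phi_R(D_0)$ for some $D_0$, then $J(\phi,\mathcal F_{k,R})\ge\lfloor e^{cd}\rfloor$. The constant $c>0$ depends only on $R$, $D_0$ and $\phi(D_0)$.*

For $T=\infty$, the two theorems give the following costs.

| Required radius | Evaluations needed |
|---|---|
| $\phi_{(1+\gamma)R}$, with $1/d\le\gamma<1$ | $\Theta\big((k/\gamma+\ln\frac1\beta)/\alpha\big)$ |
| $\phi_R$ | $\Theta\big((kd+\ln\frac1\beta)/\alpha\big)$ |
| larger than $\phi_R$ at some distance | at least $e^{\Omega(d)}/\alpha$ |

Theorem 1 attains the first row with $\mathcal H=\mathbb R^d$ and $L=k\lceil2/\gamma\rceil$. In that range of $\gamma$, it is optimal up to a constant factor as soon as $T\ge k/\gamma$.

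**Remark 2.** *The constant $\sqrt2$ in Theorem 1(c) is optimal among all black-box verifiers, including those that build no region. Fix $0\le g<\sqrt2R$. Suppose that, on $\mathcal F_{k,R}$ and with probability $1-\beta$, a verifier is jointly sound on $T$ properties and accepts each one that holds within distance $g$ of $\mathcal K$. Put $r=\sqrt2R-g$ and submit the properties "$\mathrm F(x)\notin\mathcal B(y_t,r)$". Answering $r$ on acceptance and $0$ otherwise gives a refiner with profile $r\,\mathbb I(D\ge\sqrt2R)$. By Theorems 2 and 3(b), for large $d$ the verifier needs $\Omega(\min\{T,e^{cd}\}/\alpha)$ evaluations.*

**Comparison with earlier rules.** Fix $0<\gamma<\sqrt2-1$ and $R'=(1+\gamma)R$. None of the rules from Section 1 attains $\phi_{R'}$ at a cost independent of both $T$ and $d$.

- *Rule (2).* Its radius is at most $B/(1+2C)$. When $C>0$, it loses a fixed fraction of the distance to far candidates, whereas $\phi_{R'}$ loses at most $\sqrt2R'$.

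- *Growing each ball to the nearest sample.* This has profile $\phi(D)=D$, for which every finite set is isolated. By Theorem 2 it needs $\Omega(T/\alpha)$ samples.

- *Convex regions.* Let $\mu$ be uniform on two distant points. A convex region of mass above $\frac12$ contains their midpoint, where $\phi_{R'}$ requires a positive radius.

- *Balls of radius $h$ around the samples.* The exclusion radius is $\operatorname{dist}(y,S)-h$. Let $\mu$ be uniform on a sphere of radius $R$. Since $D-\phi_{R'}(D)\to R'$, far candidates on the ray through a sample force $h\le R'$. Each ball then covers mass at most $e^{-\theta^2d/2}$, where $\theta=1-(1+\gamma)^2/2>0$, by the spherical cap bound (Ball, 1997, Lemma 2.2). Coverage therefore needs $(1-\alpha)e^{\theta^2d/2}$ samples.

## 7 CONCLUSION

Refinement in PAC verification can be repeated without limit at no cost in error or confidence. A single calibrated parameter gives exclusion radii arbitrarily close to the best that any dimension-free method can guarantee, with an optimal order of samples. For every other radius requirement, the isolation number determines the cost.

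**Limitations and Future Directions:** Our results are theoretical, and we report no experiments. We do not bound the solver's running time, and the second constraint in Section 5.2 is nonconvex. Tightness is Euclidean, so a box can still be narrower in individual coordinates; it can be kept as $\mathcal H$. The lower bounds are worst-case bounds for black-box access, and methods that use the network's weights may avoid them.

## REFERENCES

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- M. Bădoiu, K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.
- M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
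- C. Cheng, R. Liang, R. F. Barber. Rolling conformal prediction in sequential model training. arXiv:2609.26951, 2026.
- L. Devroye, G. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.*, 1980.
- E. Dietrich, H. Krasowski, M. Arcak. Probably approximately correct guarantees for data-driven reachability analysis: A theoretical and empirical comparison. arXiv:2604.02953, 2026.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.*, 1989.
- C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- N. Hashemi et al. Probabilistic robustness analysis in high dimensional space: Application to semantic segmentation network. arXiv:2509.11838, 2025.
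- J. Liu, I. Tabbara, H. Sibai, E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.
- Z. Liu, Z. Chi, L. Yu, T. Lin, L. Zhang. Certifying the full YOLO pipeline: A probabilistic verification approach. 2026.
- A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
- M. Mueller, J. M. Murphy, A. Tasissa. Locality regularized reconstruction: Structured sparsity and Delaunay triangulations. arXiv:2405.00837, 2024.
- R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- J. W. Tukey. Non-parametric estimation II. *Ann. Math. Statist.*, 1947.
- V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.
- S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.
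- K. Yu, T. Zhang, Y. Gong. Nonlinear learning using local coordinate coding. *NeurIPS*, 2009.

## A APPENDIX

- **Sections B–D** prove Propositions 1–3.
- **Section E** combines them to prove Theorem 1.
- **Sections F and G** prove Theorems 2 and 3.

## B THE PROOF OF PROPOSITION 1

Condition on $\mathcal H$. For $0\le t\le n$, let $f_t(z)=s(z;S_t)$ on $\mathcal H$ and $f_t(z)=\infty$ elsewhere. Then $f_0\ge\dots\ge f_n$ and $a_t=f_{t-1}(Y_t)$. Define
$$q_t=\inf\{r\in[0,\infty]:\mu(f_t>r)\le\alpha\}.$$
The quantile $q_t$ depends only on $Y_1,\dots,Y_t$, and $q_0\ge\dots\ge q_n$. By continuity of measure,
$$\mu(f_t>q_t)\le\alpha\le\mu(f_t\ge q_t).$$
These inequalities also hold when $q_t$ is $0$ or $\infty$.

Let $I_t=\mathbb I(a_t\ge q_{t-1})$. Given the earlier samples, $I_t=1$ with some probability $p_t\ge\alpha$. Keeping each success with probability $\alpha/p_t$ produces i.i.d. Bernoulli($\alpha$) variables. Hence $\sum_tI_t$ stochastically dominates $\mathrm{Bin}(n,\alpha)$.

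Suppose $\hat\rho<\infty$ and $\mu(\mathcal Z_\infty)<1-\alpha$. Then $\mu(f_n>\hat\rho)>\alpha$, so $\hat\rho<q_n\le q_{t-1}$ for all $t$. Thus $I_t=1$ implies $a_t>\hat\rho$. At most $L$ scores exceed $\hat\rho$, so $\sum_tI_t\le L$. This event has probability at most $\mathbb P(\mathrm{Bin}(n,\alpha)\le L)$. $\square$

## C THE PROOF OF PROPOSITION 2

For a probability vector $w$ on a finite set, write $\bar p=\sum_pw_pp$ for its mean and $v=\sum_pw_p\|p-\bar p\|^2$ for its variance. For every $z$,
$$\sum_pw_p\|p-z\|^2=v+\|\bar p-z\|^2.\tag{3}$$

**Lemma 1.** *Let $A$ be a finite nonempty subset of a closed ball of radius $R$. Every probability vector on $A$ has variance at most $R^2$. Moreover, for every $z$,*
$$\operatorname{dist}(z,\operatorname{conv}A)\le s(z;A)\le\max\{R,\operatorname{dist}(z,\operatorname{conv}A)\}.$$

*Proof.* Applying (3) at the center of the ball gives $v\le R^2$. The lower bound comes from the first term of the score. For the upper bound, choose $w$ whose mean is the point of $\operatorname{conv}A$ nearest to $z$, at distance $h$. By (3), the two terms of the score are at most $h$ and $\sqrt{(R^2+h^2)/2}$. $\square$

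*Proof of Proposition 2.* Put $R'=(1+\gamma)R$ and fix one of the $k$ balls. Let $z_1,\dots,z_q$, in order of arrival, be the samples $Y_t$ that lie in this ball and in $\mathcal H$ and have $a_t>R'$. It suffices to show that $q\le\lceil2/\gamma\rceil$. Then at most $m+k\lceil2/\gamma\rceil\le L$ scores exceed $R'$, and so $\hat\rho\le R'$.

Assume $q\ge1$. For $1\le j<q$, monotonicity of the score gives $s(z_{j+1};\{z_1,\dots,z_j\})>R'$. By Lemma 1,
$$\operatorname{dist}(z_{j+1},\operatorname{conv}\{z_1,\dots,z_j\})>R'.\tag{4}$$

Define $\delta_1=1$ and $\delta_{j+1}=\delta_j-\delta_j^2/4$. We claim that some probability vector on $z_1,\dots,z_j$ has variance at least $R'^2(1-\delta_j)$. This is clear for $j=1$. Given such a vector, with mean $\bar p$ and variance $v$, put weight $\lambda=\delta_j/2$ on $z_{j+1}$ and multiply the old weights by $1-\lambda$. By (4), the new variance is
$$(1-\lambda)v+\lambda(1-\lambda)\|z_{j+1}-\bar p\|^2\ge R'^2(1-\lambda)(1-\delta_j+\lambda)=R'^2(1-\delta_{j+1}).$$
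This proves the claim.

Since $1/\delta_{j+1}=1/\delta_j+1/(4-\delta_j)\ge1/\delta_j+1/4$, we have $\delta_q\le4/(q+3)$. Lemma 1 now gives $R^2\ge R'^2(q-1)/(q+3)$, which rearranges to $(q-1)(2\gamma+\gamma^2)\le4$. Hence $q-1<2/\gamma$, and so $q\le\lceil2/\gamma\rceil$. $\square$

## D THE PROOF OF PROPOSITION 3

Write $y=z+u$. By (1), the right-hand condition says that
$$\min_{p\in A}\|p-z-u\|^2\le(\|u\|+\rho)^2+\rho^2\quad\text{for all }u.$$
Expand both sides and cancel $\|u\|^2$. A linear function on the simplex attains its minimum at a vertex, so the condition becomes $\sup_u\min_wG(w,u)\le2\rho^2$, where
$$G(w,u)=\sum_pw_p\|p-z\|^2-2\Big\langle u,\sum_pw_pp-z\Big\rangle-2\rho\|u\|.$$

The function $G$ is continuous, linear in $w$ and concave in $u$, and $w$ ranges over a compact convex set. Under these hypotheses, the minimax theorem of Sion (1958) gives $\sup_u\min_wG=\min_w\sup_uG$.

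For fixed $w$, the supremum over $u$ equals $\sum_pw_p\|p-z\|^2$ if $\|\sum_pw_pp-z\|\le\rho$, and is infinite otherwise. The condition therefore holds exactly when some $w$ satisfies
$$\Big\|\sum_pw_pp-z\Big\|\le\rho\qquad\text{and}\qquad\sum_pw_p\|p-z\|^2\le2\rho^2 .$$
This is the statement $s(z;A)\le\rho$. $\square$

## E THE PROOF OF THEOREM 1

**(a)** If $\hat\rho=\infty$, nothing is reported Safe. Otherwise, by Proposition 3, no removed ball meets $\mathcal Z_\infty$, wherever it is centered. So every region submitted to Part 2 contains $\mathcal Z_\infty$. By soundness of the test, every property reported Safe holds on $\mathcal Z_\infty$.

By Proposition 1 and the Chernoff bound, the conclusion fails with probability at most
$$\mathbb P(\mathrm{Bin}(n,\alpha)\le L)\le\exp\Big(-\frac{(n\alpha-L)^2}{2n\alpha}\Big)\le e^{L-n\alpha/2}\le\beta.$$

**(b)** Proposition 2 gives $\hat\rho\le R'$. Since $S\subseteq\mathcal K$, we get $\phi_{\hat\rho}(\operatorname{dist}(y,S))\ge\phi_{R'}(\operatorname{dist}(y,\mathcal K))$.

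**(c)** The second term of the score gives $\operatorname{dist}(z,S)\le\sqrt2\,s(z;S)$. Hence $\mathcal Z_\infty\subseteq\{z:\operatorname{dist}(z,\mathcal K)\le\sqrt2R'\}$. By monotonicity of the test, the property is accepted in line 5 at the latest. $\square$

## F THE PROOF OF THEOREM 2

### F.1 UPPER BOUND IN TERMS OF $J$

Assume $J<\infty$. Put $b=\lceil(2J+4\ln\frac1\beta)/\alpha\rceil$ and draw $n=2b$ samples, so that $n\le8(J+\ln\frac1\beta)/\alpha$. Answer each $y$ with $\phi(\operatorname{dist}(y,S_n))$. This meets the radius requirement, and all removed balls lie in $U_\phi(S_n)$.

Let $\nu_t=\mu(U_\phi(S_t))$ and $I_t=\mathbb I(Y_t\in U_\phi(S_{t-1}))$. These are measurable: since $\phi$ is monotone, the relation $z\in U_\phi(S_t)$ is a projection of a $\sigma$-compact set. Put $X=\sum_{t=b+1}^{2b}I_t$ and $E=\{\nu_n>\alpha\}$. We must show that $\mathbb P(E)\le\beta$.

*Forward bound.* On $E$ we have $\nu_{t-1}>\alpha$ for all $t\le n$. Also,
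$$\mathbb E\big[2^{-I_t}\,\mathbb I(\nu_{t-1}>\alpha)\mid Y_1,\dots,Y_{t-1}\big]=(1-\nu_{t-1}/2)\,\mathbb I(\nu_{t-1}>\alpha)\le1-\alpha/2.$$
Iterating gives $\mathbb E[2^{-X}\mathbb I(E)]\le e^{-\alpha b/2}$.

*Backward bound.* Fix $t$, and call $i\le t$ *special* if $Y_i\in U_\phi(\{Y_j:j\le t,\ j\ne i\})$. Special indices carry distinct points, and these points form an isolated subset of $\mathcal K$. So at most $J$ indices are special.

Let $\mathcal G_t$ be generated by the multiset of $Y_1,\dots,Y_t$ together with $Y_{t+1},\dots,Y_n$. By exchangeability, $\mathbb P(I_t=1\mid\mathcal G_t)\le J/t$. The variables $I_{t+1},\dots,I_n$ are $\mathcal G_t$-measurable. Conditioning successively for $t=b+1,\dots,2b$ gives $\mathbb E[2^X]\le(1+J/b)^b\le e^J$.

By the Cauchy–Schwarz inequality,
$$\mathbb P(E)\le\big(\mathbb E[2^X]\ \mathbb E[2^{-X}\mathbb I(E)]\big)^{1/2}\le e^{J/2-\alpha b/4}\le\beta.$$

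### F.2 UPPER BOUND IN TERMS OF $T$

Assume $T<\infty$. Draw $2T$ blocks of $b=\lceil(T\ln4+\ln\frac1\beta)/(\alpha T)\rceil$ samples each. The total is at most $5(T+\ln\frac1\beta)/\alpha$. Answer each $y$ with $\operatorname{dist}(y,S)$, which meets every profile.

Fix the solver's random choices. For a set $I$ of $T$ blocks, let $V_I$ be the union of the balls that would be removed if the answers were computed from those blocks alone.

In the actual run, choose a nearest sample in each round. Some $I$ contains all the chosen samples. By induction on the rounds, the run using $I$ has the same questions and answers as the actual run. So the removed set equals $V_I$, and it contains no sample.

For each fixed $I$, the set $V_I$ is independent of the other $Tb$ samples. By a union bound, the removed set has mass above $\alpha$ with probability at most $\binom{2T}{T}(1-\alpha)^{Tb}\le4^Te^{-\alpha Tb}\le\beta$.

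### F.3 LOWER BOUND

Consider a valid refiner using at most $n$ evaluations. Let $q$ be any integer with $1\le q\le\min\{T,J-1\}$. Take an isolated set $A=\{z_0,\dots,z_q\}\in\mathcal F$, and choose points $y_j$ with
$$\|y_j-z_j\|<\phi\big(\operatorname{dist}(y_j,A\setminus\{z_j\})\big).$$
The solver begins by asking $y_1,\dots,y_q$. If $\mathcal K\subseteq A\setminus\{z_j\}$, success forces $z_j\in\mathcal B(y_j,r_j)$.

Let $\mathcal C$ be a norm ball with the uniform distribution, divided into $M$ cells of equal mass. The maps below are constant on each cell and equal $z_0$ outside $\mathcal C$.

**Step One: $n\ge q/(32\alpha)$.** Take $M=\lfloor q/(8\alpha)\rfloor\ge2q$. Choose distinct cells $\pi_1,\dots,\pi_q$ uniformly at random, and independent fair bits $\sigma_1,\dots,\sigma_q$. Let $\mathrm F=z_j$ on $\pi_j$ when $\sigma_j=1$, and $\mathrm F=z_0$ elsewhere. Define $\hat\sigma_j=\mathbb I(z_j\notin\mathcal B(y_j,r_j))$.

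In a successful run, $\sigma_j=0$ implies $\hat\sigma_j=0$. Each $j$ with $\sigma_j=1$ and $\hat\sigma_j=0$ removes a separate atom of mass $1/M$, so there are at most $\alpha M\le q/8$ such indices. The expected number of wrong bits is therefore at most $q/8+\beta q\le q/4$.

Now fix $j$, and condition on the refiner's random choices and on $(\pi_i,\sigma_i)_{i\ne j}$. The run with $\sigma_j=0$ does not depend on $\pi_j$, which is uniform over $M-q+1$ cells. That run evaluates $\mathrm F$ in $\pi_j$ with probability at most $n/(M-q+1)$. If it does not, the run with $\sigma_j=1$ is identical. Hence
$$\mathbb P(\hat\sigma_j\ne\sigma_j)\ge\frac12\Big(1-\frac n{M-q+1}\Big).$$
Comparing the two bounds gives $n\ge\frac12(M-q+1)\ge\frac12(\frac q{8\alpha}-q)\ge\frac q{32\alpha}$.

**Step Two: $n\ge\ln(1/\beta)/(2\alpha)$.** On $\mathrm F\equiv z_0$, the refiner removes $z_1$ with probability at least $1-\beta$. Change $\mathrm F$ to $z_1$ on $\lfloor\alpha M\rfloor+1$ random cells. Removing $z_1$ is now a failure.

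For large $M$, the evaluations of the original run miss all the changed cells with probability at least
$$\prod_{i=0}^{n-1}\Big(1-\frac{\lfloor\alpha M\rfloor+1}{M-i}\Big),$$
whatever the refiner's random choices. In that case the two runs agree. Letting $M\to\infty$ gives $\beta\ge(1-\beta)(1-\alpha)^n$. Since $\alpha\le\frac1{16}$ and $\beta\le\frac18$,
$$n\ge\frac{1-\alpha}{\alpha}\ln\frac{1-\beta}{\beta}\ge\frac{\ln(1/\beta)}{2\alpha}.$$

**Combining the steps.** If $\min\{T,J\}=\infty$, then $q$ is arbitrary and $n^*=\infty$. Otherwise take $q=\min\{T,J-1\}\ge\frac12\min\{T,J\}$. The two steps give $\min\{T,J\}+\ln\frac1\beta\le64\alpha n+2\alpha n$. $\square$

## G THE PROOF OF THEOREM 3

**(a)** Put $R'=(1+\gamma)R$. Consider $q\ge2$ points in one closed ball of radius $R$. By Proposition 3 and Lemma 1, they are $\phi_{R'}$-isolated exactly when each is at distance greater than $R'$ from the convex hull of the others.

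*Upper bound.* Suppose the points are isolated. By Lemma 1, one of them is within $R$ of their centroid. That point is within $\frac q{q-1}R$ of the centroid of the others. Thus $\gamma<1/(q-1)$, which gives $q\le\lceil1/\gamma\rceil$.

If $q\ge d+2$, Radon's theorem splits the points into two parts whose convex hulls share a point $p$. This point is the mean of a probability vector on the first part. By Lemma 1, some point of that part is within $R$ of $p$. Since $p$ also lies in the hull of the second part, this contradicts isolation. Hence $q\le d+1$.

Both bounds are trivial for $q\le1$. Applying them in each of the $k$ balls gives the upper bound on $J$.

*Lower bound.* Let $q=\min\{d+1,\lceil1/\gamma\rceil\}$. If $q=1$, take a single point. Otherwise take the $q$ vertices of a regular simplex of circumradius $R$. Each vertex is at distance $\frac q{q-1}R>R'$ from the opposite face, so the set is isolated.

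Fix a witnessing center $y$ for each point, and take $k$ translates of the whole configuration. Since $\phi_{R'}(D)\to\infty$, every witness remains valid once the translates are far enough apart. This gives an isolated set of size $kq$ in $\mathcal F_{k,R}$.

**(b)** Choose $t$ with $\phi_R(D_0)<t-R<\phi(D_0)$. By (1), $D_0^2<t^2+R^2$. Also $0<t-R<D_0$, because $\phi(D_0)\le D_0$. Therefore
$$\theta=\frac{t^2+R^2-D_0^2}{2tR}\in(0,1).$$

Draw $q=\lfloor e^{\theta^2d/4}\rfloor$ vectors $u_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has inner product above $\theta$ with probability at most $e^{-\theta^2d/2}$. There are fewer than $q^2/2$ pairs, so some choice has $\langle u_i,u_j\rangle\le\theta$ for all $i\ne j$.

Put $z_j=Ru_j$ and $y_j=tu_j$. For $i\ne j$,
$$\|y_j-z_i\|^2\ge t^2+R^2-2tR\theta=D_0^2,\qquad\|y_j-z_j\|=t-R<\phi(D_0).$$
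So $\{z_1,\dots,z_q\}$ is $\phi$-isolated, and it lies in one closed ball of radius $R$. The claim follows with $c=\theta^2/4$. $\square$
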